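\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\JSD}{JSD}

\title{Fixed-Composition Shuffle Privacy Curves\\ with Sharp Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
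\maketitle

\begin{abstract}
We determine the privacy curve of a shuffled neighboring pair up to a sharp relative error. One of $n$ users changes input and the other inputs are arbitrary. The reports lie in any measurable space and have likelihood ratios at most $\kappa$. Let $\mu$ be the fixed-composition Gaussian parameter, and let $\beta$ be the larger of $\sqrt{\kappa/(n-1)}$ and the oscillation of the normalized score. We give a saddlepoint formula for $\delta(t\mu)$ with relative error at most $C(1+t^2)\beta^2$ whenever $(1+t)\beta\le c$. The constants are absolute, no non-lattice condition is needed, and randomized response attains the error order. For a fixed channel, the relative error is $O((1+t^2)/n)$ for all compositions and all $t\le c'\sqrt n$. The earlier fixed-composition theorem had relative error $O(n^{-1/2})$ and required bounded $t$, binary inputs, a fixed finite alphabet and an interior composition. As consequences we obtain the explicit Edgeworth correction to the local curve, with remainder $O(n^{-3/2})$, and the exponential decay rate of $\delta$ at small fixed $\eps$. The results allow growing alphabets and growing local privacy parameters.
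\end{abstract}

\section{Introduction}

In the shuffle model, $n$ users randomize their inputs locally and an analyst sees the reports in random order. Fix two datasets that differ in one user, and call the common inputs of the other $m=n-1$ users the \emph{background}. If the background is constant, the privacy curve is the expected positive part of a sum of independent variables. For other backgrounds the likelihood ratio is a quotient of permanents, and classical limit theorems do not apply to it directly.

Shvets \cite{S1} found the leading term in one such setting. Take a fixed full-support channel with binary inputs and finitely many outputs, and let $T_{n,k}$ be the shuffled law when $k$ inputs equal one. Put $\Psi(t)=\varphi(t)-t\Phi(-t)$. Theorem~7.3 and Corollary~7.5 of \cite{S1} show that, in both directions,
\begin{equation}\label{eq:old}
 \delta(t\mu_n)=\mu_n\Psi(t)+O(n^{-1}),\qquad \mu_n=\sqrt{I_{k/n}/n},
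\end{equation}
for bounded $t$ and $k/n\in[\eta,1-\eta]$. Here $I_\pi$ is the fixed-composition Fisher constant. The error in \eqref{eq:old} is additive, so it cannot resolve values $\delta\ll1/n$, which are the values used in applications. This paper replaces \eqref{eq:old} by an estimate with optimal relative error that remains valid for exponentially small $\delta$.

\subsection{Scope and limitations}

All results concern a given neighboring pair, in the single-message model with independent reports. We assume only that the report laws have bounded likelihood ratios. Remark~\ref{rem:gauss} treats Gaussian noise by truncation. The constants are absolute but are not computed, so the formulas are not numerical certificates. For a fixed channel, the theorem covers $\eps$ up to a positive constant, which may be smaller than the local privacy level.

\subsection{Main contributions}

\paragraph{Supporting framework.} The Fisher constant, and the plan of splitting the likelihood ratio into a score and a residual, come from \cite{S1}. We also use the privacy blanket of Balle et al.\ \cite{BBGN}, exponential tilting, and Fourier inversion.

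\paragraph{New results.} The main result, Theorem~\ref{thm:main}, states that
\[
 \delta(t\mu)=\theta e^{-K}\Bigl\{M_1(\tau)-\frac{\rho}{6}\tau M_3(\tau)\Bigr\}
 \bigl\{1+O((1+t^2)\beta^2)\bigr\}\qquad\text{if }(1+t)\beta\le c .
\]
The $M_k$ are Gaussian integrals. The numbers $\theta,K,\tau,\rho$ are read from one exponential tilt of the single-report laws. For a fixed channel, $\beta\asymp n^{-1/2}$. The theorem improves \eqref{eq:old} in three ways.

\begin{enumerate}
\item \emph{Accuracy.} For bounded $t$, the relative error falls from $O(n^{-1/2})$ to $O(n^{-1})$. Explicitly, the two directed curves equal
$\delta_{\rm GDP}(t\mu;\mu)\pm\mu\omega t\varphi(t)+O(n^{-3/2})$
for a coefficient $\omega$ defined in \eqref{eq:omega}.
\item \emph{Range.} The formula is asymptotically exact for every $\eps=o(1)$, and it gives $\delta$ within a factor $1+O(\eps^2+n^{-1})$ at small fixed $\eps$.
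\item \emph{Generality.} Inputs, outputs and backgrounds are arbitrary, boundary compositions are included, and the channel may depend on $n$. For binary randomized response, the theorem covers the whole regime $e^{\eps_0}=o(n)$.
\end{enumerate}
The error order is attained throughout the range of $t$ (Proposition~\ref{prop:sharp}). The Jensen--Shannon expansion of \cite{S1} extends to the same generality (Corollary~\ref{cor:jsd}). Second-order corrections to the local curve, and noncanonical compositions with growing alphabets, are both listed as open in \cite[Section~11]{S1}.

\subsection{Main theorem dependency map}

The proof does not use a multivariate local limit theorem. This is why the alphabet size does not enter.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Layer & Result & Output\\
\midrule
Saddlepoint & Proposition~\ref{prop:saddle} & a common tilt that centers the experiment at $\eps$\\
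Exact identities & Lemmas~\ref{lem:tilt}, \ref{lem:exchange} & tilted density written as score plus residual\\
Residual & Propositions~\ref{prop:residual}, \ref{prop:linear} & a test based on the score is nearly optimal\\
Fourier analysis & Lemma~\ref{lem:fourier} & the value of that test\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Relation to prior work}

Blanket, clone and decomposition arguments \cite{BBGN,FMT,SCW} give upper bounds that hold for all backgrounds at once. They do not evaluate the curve of a given pair. Takagi and Liew \cite{TL} evaluate the blanket divergence up to a factor $1+o(1)$ when $n^{-1/2}\ll\eps=O(\sqrt{\log n/n})$. That divergence is the true curve in their constant-background configuration and is otherwise used as an upper bound. The growing-alphabet analysis in \cite{S2} treats the canonical constant background and leaves heterogeneous backgrounds open. Randomized response with $e^{\eps_0}\asymp n$ has Poisson and Skellam limits, whose tails are studied in \cite{S3}. Permutation mixtures are compared with their i.i.d.\ counterparts in \cite{HNW,LH}.

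Saddlepoint methods go back to Cram\'er and Daniels \cite{Dan}. They and Edgeworth expansions have been applied to privacy under composition \cite{Alg,Zheng}, where the privacy loss is a sum of independent terms. For such sums, a skewness correction to $\E(X-t)_+$ is known to hold without a non-lattice condition \cite{EKJ}. Lemma~\ref{lem:fourier} is a statement of that kind for a signed measure. The main new steps here are the construction of the tilt and the reduction of a heterogeneous shuffle to a scalar problem with error $O(\beta^2)$.

\subsection{Road map}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:saddle}--\ref{sec:residual} develop the first three layers above. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:jsd} and~\ref{sec:rr} treat the Jensen--Shannon divergence and sharpness. The Fourier calculation is in Appendix~\ref{app}.

\section{Model, definitions, and privacy curves}\label{sec:model}

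\subsection{Shuffle experiments}

Let $A\ne B$ and $P_1,\dots,P_m$ be probability measures on a measurable space $\mathcal Y$. The standing assumption is that
\begin{equation}\label{eq:ldp}
 R\le\kappa R'\qquad\text{for all }R,R'\in\{A,B,P_1,\dots,P_m\}.
\end{equation}
It holds with $\kappa=e^{\eps_0}$ for every $\eps_0$-locally private randomizer and every neighboring pair. Let $P$ and $Q$ be the laws of uniformly permuted samples from $A\otimes P_1\otimes\dots\otimes P_m$ and $B\otimes P_1\otimes\dots\otimes P_m$. The privacy curve is
\begin{equation}\label{eq:delta}
 \delta_{Q\|P}(\eps)=\sup_{E}\{Q(E)-e^\eps P(E)\}
 =\sup_F\int F\,d\bigl[(B-e^\eps A)\otimes P_1\otimes\dots\otimes P_m\bigr],
\end{equation}
where $F$ ranges over symmetric measurable functions $\mathcal Y^n\to[0,1]$. Coordinates are numbered $0,\dots,m$.

We write $Rf=\int f\,dR$ and $\osc f=\operatorname{ess\,sup}_{y,y'}|f(y)-f(y')|$. The letters $c,C$ denote positive absolute constants that may change from line to line. In the statements and proofs, constants in $O(\cdot)$ are absolute unless a subscript is shown or a channel has been fixed.

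\subsection{Gaussian integrals}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\tau\ge0$ put
\[
 M_k(\tau)=\int_0^\infty x^ke^{-\tau x}\varphi(x)\,dx,\qquad
 S(\tau)=\frac{\varphi(\tau)}{\Psi(\tau)},\qquad
 J(\tau)=\frac{\tau M_3(\tau)}{M_1(\tau)} .
\]
Then $M_1=e^{\tau^2/2}\Psi=\varphi(0)/S$. Integration by parts gives $M_1=\varphi(0)-\tau M_0$ and $M_{k+1}=kM_{k-1}-\tau M_k$ for $k\ge1$. Hence
\begin{equation}\label{eq:M}
 S=1+\tau^2+\tau\frac{M_2}{M_1},\qquad
 J=\frac{3M_2-M_4}{M_1}=3\tau+\tau^3-\tau S,\qquad 1+\tau^2\le S\le3+\tau^2 .
\end{equation}
For $k\ge1$ the ratio $M_k/M_1$ is nonincreasing, and $M_k'=-M_{k+1}$. So $J$ is bounded, and so is each derivative of $J$ and of $\log M_1$.

\section{Fisher constant and saddlepoint}\label{sec:saddle}

\subsection{The fixed-composition score}

Put $\Pi=\sum_iP_i$. For possibly complex $f,f'\in L^2(\Pi)$ define
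\[
 \cL f=\sum_i(f-P_if)P_i,\qquad \langle f,f'\rangle=(\cL f)(f'),\qquad
 \|f\|^2=\sum_iP_i|f-P_if|^2 .
\]
For a measure $u$ of total mass zero, put $\|u\|_*=\sup\{|u(f)|:\|f\|\le1\}$.

\begin{lemma}[Inverting the covariance]\label{lem:inverse}
(a) For each $f$ there is a constant $c(f)$ such that $R|f-c(f)|^2\le(\kappa/m)\|f\|^2$ for every law $R$ in \eqref{eq:ldp}.

(b) If $u$ has mass zero and $du/d\Pi$ is bounded, then $\cL f=u$ has a solution, unique up to constants. It satisfies
\[
 \|f\|=\|u\|_*,\qquad \osc f\le2\|du/d\Pi\|_\infty+2\sqrt{\kappa/m}\,\|u\|_* .
\]
\end{lemma}

\begin{proof}
For (a), choose $i$ with $P_i|f-P_if|^2\le\|f\|^2/m$, set $c(f)=P_if$, and use \eqref{eq:ldp}. It follows that $\|\cdot\|$ is equivalent to the quotient norm on $L^2(\Pi)$ modulo constants. The Riesz theorem then gives the solution in (b) and its norm. The equation reads
\[
 f=\frac{du}{d\Pi}+\sum_i\frac{dP_i}{d\Pi}\,P_if .
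\]
The sum is a convex combination of the numbers $P_if$. By (a), these all lie within $\sqrt{\kappa/m}\,\|f\|$ of $c(f)$.
\end{proof}

A real function $h$ is \emph{standardized} for laws $R_1,\dots,R_m$ if
\[
 \sum_i\Var_{R_i}h=1,\qquad \sum_i(\Var_{R_i}h)\,R_ih=0 .
\]
The second condition fixes an additive constant and implies $|h|\le\osc h$. Define
\[
 \mu=\|B-A\|_*,\qquad I=m\mu^2,\qquad h_0=\mu^{-1}\cL^{-1}(B-A),\qquad
 \beta=\max\bigl\{\osc h_0,\sqrt{\kappa/m}\bigr\},
\]
with $h_0$ standardized for $(P_i)$. Also define
\begin{equation}\label{eq:omega}
 \rho_0=\sum_iP_i(h_0-P_ih_0)^3,\qquad \alpha=\frac{Ah_0+Bh_0}{2},\qquad \omega=\frac{\rho_0}{6}-\alpha .
\end{equation}
These three numbers are $O(\beta)$. For the pair $(T_{n,k},T_{n,k+1})$, the constant $I$ equals $I_{k/m}$ in the notation of \cite{S1}.

\begin{lemma}[Size of the parameters]\label{lem:size}
We have
\[
 \mu\le2\sqrt{\kappa/m}\le2\beta,\qquad
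 \beta^2\le\frac{36\kappa^2}{mI},\qquad
 I\ge\max\Bigl\{4\TV(A,B)^2,\frac{\chi^2(B\|A)}{\kappa}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:inverse}(a). Since $|d(B-A)/d\Pi|\le\kappa/m$, part (b) gives $\osc h_0\le2\kappa/(m\mu)+2\sqrt{\kappa/m}$. Also $\sqrt{\kappa/m}\le2\kappa/(m\mu)$ by the first bound. This proves the second. For the third, test $B-A$ against an indicator, whose variances are at most $1/4$, and against $dB/dA$, whose variances are at most $\kappa\chi^2(B\|A)$.
\end{proof}

Thus $\beta\asymp n^{-1/2}$ for fixed $A,B,\kappa$, uniformly over backgrounds. For $d$-ary randomized response with fixed $\kappa>1$ we have $\chi^2(B\|A)\asymp1/d$, so $\beta^2=O_\kappa(d/n)$ for every background.

\subsection{The saddlepoint}

For bounded $g$ write $R^g=e^gR/R(e^g)$ and $\cL_gf=\sum_i(f-P_i^gf)P_i^g$. Consider the equations
\begin{equation}\label{eq:saddle}
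 \cL_gg=\lambda(B^g-A^g),\qquad B(e^g)=e^\eps A(e^g)
\end{equation}
in a function $g$, taken modulo constants, and a number $\lambda$. They are the Lagrange conditions for minimizing $\sum_i\KL(P_i^g\|P_i)$ subject to the second equation. Given a real solution with $g$ nonconstant and $\lambda>0$, choose the additive constant so that $g=\tau h$, with $\tau>0$ and $h$ standardized for $(P_i^g)$. Then set
\begin{equation}\label{eq:params}
 K=\sum_i\KL(P_i^g\|P_i),\qquad \rho=\sum_iP_i^g(h-P_i^gh)^3,\qquad \theta=\frac{\tau B(e^g)}{\lambda}.
\end{equation}

\begin{proposition}[Existence and expansion]\label{prop:saddle}
There are absolute constants $c_1>0$ and $c_0\in(0,1/8]$ with the following property. If $\eps=t\mu$ and $0<\beta t\le c_1$, then \eqref{eq:saddle} has exactly one real solution with $\max\{\beta\|g\|,\osc g,\beta\mu|\lambda|\}\le c_0$. This solution has $\lambda>0$, $0<\tau\le2t$ and $\osc h\le2\beta$. The quantities $K/t^2$, $\tau/t$, $\theta/\mu$ and $\rho/\beta$ extend to holomorphic functions of $\zeta=\beta t$ on $|\zeta|<2c_1$, bounded by an absolute constant. Moreover,
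\begin{equation}\label{eq:expand}
\begin{aligned}
 K&=\tfrac12t^2-\omega t^3+O(\beta^2t^4),&\qquad \tau&=t+\alpha t^2+O(\beta^2t^3),\\
 \theta/\mu&=1+\bigl(\tfrac12\mu-\alpha+\tfrac12\rho_0\bigr)t+O(\beta^2t^2),&\rho&=\rho_0+O(\beta^2t).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: bounds on a complex ball.} Let $\BB$ be complex $L^\infty(\Pi)$ modulo constants, with norm $|f|_\BB=\max\{\beta\|f\|,\osc f\}$. Lemma~\ref{lem:inverse}(b) gives
\begin{equation}\label{eq:Linv}
 |\cL^{-1}u|_\BB\le2\|du/d\Pi\|_\infty+2\beta\|u\|_* .
\end{equation}
Let $|g|_\BB<1/4$, and use the representative with $P_1g=0$. Then $|e^g-1|<1/3$, so each complex measure $R^g$ is defined and $|dR^g/dR|\le2$. The identity
\[
 (\cL_gf)(f')=\frac12\sum_i\iint\{f(y)-f(y')\}\{f'(y)-f'(y')\}\,P_i^g(dy)P_i^g(dy')
\]
gives $\|\cL_gf\|_*\le4\|f\|$. Also $|d(\cL_gf)/d\Pi|\le C\osc f$. Hence $|\cL^{-1}\cL_gg|_\BB\le C$.

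Next put $v_0=(B-A)/\mu=\cL h_0$ and
\[
 x_g=\frac{v_0(e^g)}{A(e^g)},\qquad
 u_g=\frac{B^g-A^g}{\mu}=\frac{e^g(v_0-x_gA)}{B(e^g)} .
\]
We have $\|v_0\|_*=1$ and $\|e^g\|\le C\|g\|\le C/\beta$, so $|x_g|\le C/\beta$. Since $|dv_0/d\Pi|\le\beta$ and $dA/d\Pi\le\kappa/m\le\beta^2$, it follows that $|du_g/d\Pi|\le C\beta$.

To bound $\|u_g\|_*$, let $\|f\|\le1$ and $\tilde f=f-c(f)$. Lemma~\ref{lem:inverse}(a) gives $|A(e^g\tilde f)|\le C\beta$ and
\[
 \|e^g\tilde f\|^2\le2\sum_iP_i|e^g(f-P_if)|^2+2\max_i|P_i\tilde f|^2\,\|e^g\|^2\le C .
\]
Thus $|u_g(f)|=|u_g(\tilde f)|\le C$, and \eqref{eq:Linv} gives $|\cL^{-1}u_g|_\BB\le C\beta$.

\emph{Step 2: inversion.} Give $\BB\times\mathbb C$ the maximum norm. By Step 1, the holomorphic map
\[
 \mathcal F(g,\ell)=\bigl(\cL^{-1}(\cL_gg-\ell u_g/\beta),\ \beta x_g\bigr)
\]
is bounded by $C$ on the ball of radius $1/4$. It vanishes at the origin. Its derivative there is
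\[
 \mathcal D(g,\ell)=\bigl(g-\ell h_0/\beta,\ \beta\langle h_0,g\rangle\bigr).
\]
The equation $\mathcal D(g,\ell)=(f,z)$ is solved by $\ell=z-\beta\langle h_0,f\rangle$ and $g=f+\ell h_0/\beta$. Hence $\|\mathcal D^{-1}\|\le3$.

Cauchy's estimates give $\|D\mathcal F(a)-\mathcal D\|\le C|a|$ for $|a|\le1/8$. So, for a small absolute $c_0$ and $|z|\le c_0/6$, the map
\[
 a\mapsto a-\mathcal D^{-1}\{\mathcal F(a)-(0,z)\}
\]
is a $\frac12$-contraction of the closed ball of radius $c_0$. Its fixed point is a uniform limit of iterates started at zero. It is therefore holomorphic in $z$, and real for real $z$.

Take $z=(\beta/\mu)(e^{\zeta\mu/\beta}-1)$. Since $\mu\le2\beta$, we have $|z|\le|\zeta|e^{2|\zeta|}$. With $\lambda=\ell/(\beta\mu)$ and $\zeta=\beta t$, the equation $\mathcal F(g,\ell)=(0,z)$ is exactly \eqref{eq:saddle}.

\emph{Step 3: the derived quantities.} At $\zeta=0$, the pair $(g,\ell)$ vanishes and has derivative $(h_0/\beta,1)$. Write $g=ts$ and $\lambda\mu=t\tilde\ell$. Then $s/\beta\in\BB$ and $\tilde\ell$ are bounded holomorphic functions of $\zeta$, with values $h_0/\beta$ and $1$ at zero. Likewise $\sigma^2=(\cL_gs)(s)$ is bounded and holomorphic, with value $1$ at zero. On a smaller disc of absolute radius, $\sigma$ and $\tilde\ell$ are close to $1$ and $\osc(s/\sigma)\le2\beta$.

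Now $\tau=t\sigma$, and $h$ equals $s/\sigma$ minus a holomorphic centering constant of size $O(\beta)$. It follows that $\rho/\beta$ and $\theta/\mu=\sigma B(e^g)/\tilde\ell$ are bounded and holomorphic. Differentiating $K$ and using both equations in \eqref{eq:saddle} gives
\[
 \frac{dK}{dt}=(\cL_gg)\Bigl(\frac{dg}{dt}\Bigr)=\lambda\frac{d}{dt}\log\frac{B(e^g)}{A(e^g)}=\lambda\mu=t\tilde\ell .
\]
So $K/t^2$ is bounded and holomorphic too.

\emph{Step 4: coefficients.} Write $g=th_0+t^2g_2+\cdots$. The coefficient of $t^2$ in the identity $\log B(e^g)-\log A(e^g)=t\mu$ gives
\[
 \mu\langle h_0,g_2\rangle+\tfrac12(\Var_Bh_0-\Var_Ah_0)=0 .
\]
Standardization gives $\langle h_0,h_0^2\rangle=\rho_0$, so $\Var_Bh_0-\Var_Ah_0=\mu(\rho_0-2\alpha)$. Hence $\langle h_0,g_2\rangle=\alpha-\rho_0/2$. Expanding in cumulants,
\begin{align*}
 \tau^2&=t^2+(2\langle h_0,g_2\rangle+\rho_0)t^3+\dots=t^2+2\alpha t^3+\cdots,\\
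 K&=\tfrac12t^2+(\langle h_0,g_2\rangle+\tfrac13\rho_0)t^3+\dots=\tfrac12t^2-\omega t^3+\cdots .
\end{align*}
Therefore $\sigma=1+\alpha t+\cdots$ and $\tilde\ell=1-3\omega t+\cdots$. Together with $B(e^g)=1+(\alpha+\mu/2)t+\cdots$, this gives the coefficient for $\theta/\mu$. The remainders in \eqref{eq:expand} follow from Cauchy's estimates in $\zeta$.
\end{proof}

At $t=0$ we use the limiting values $K=\tau=0$, $\theta=\mu$ and $\rho=\rho_0$.

\section{Exact tilting and exchange identities}\label{sec:exact}

\begin{definition}[Array]
An \emph{array at scale} $b\in(0,1/4]$ consists of laws $R_1,\dots,R_m$ with $R_j\le mb^2R_i$ for all $i,j$, and a function $h$ standardized for them with $\osc h\le b$. For an array, put $\sigma_i^2=\Var_{R_i}h$, $\rho=\sum_iR_i(h-R_ih)^3$, and
\begin{gather*}
 v=\sum_i(h-R_ih)R_i,\qquad \nu=v\otimes R_1\otimes\dots\otimes R_m,\qquad
 \xi(y)=\sum_{j=0}^mh(y_j)-\sum_{i=1}^mR_ih,\\
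 V(\tau)=\sup_F\int Fe^{-\tau\xi}\,d\nu,
\end{gather*}
where $F$ is as in \eqref{eq:delta}.
\end{definition}

\begin{lemma}[Tilting identity]\label{lem:tilt}
In Proposition~\ref{prop:saddle}, suppose $\beta\le1/8$. Then $R_i=P_i^g$ and $h$ form an array at scale $2\beta$, and
\[
 \delta_{Q\|P}(\eps)=\theta e^{-K}V(\tau).
\]
\end{lemma}

\begin{proof}
We have $R_j\le\kappa e^{\osc g}R_i\le4m\beta^2R_i$, which gives the first claim. By \eqref{eq:saddle},
\[
 e^g(B-e^\eps A)=B(e^g)(B^g-A^g)=\theta v .
\]
Also $P_i=P_i(e^g)e^{-g}R_i$ and $K=\sum_i\{R_ig-\log P_i(e^g)\}$. Thus the signed product measure in \eqref{eq:delta} equals $\theta e^{-K-\tau\xi}\nu$.
\end{proof}

Fix an array for the rest of this section and the next. Note that $m\ge b^{-2}\ge16$. Sort the background users by decreasing $\sigma_i^2$ and deal them cyclically into three groups $\cI_1,\cI_2,\cI_3$, indexed modulo $3$. The group variances differ by at most $\max_i\sigma_i^2\le b^2$. Hence
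\begin{equation}\label{eq:groups}
 |\cI_a|\ge m/4,\qquad \sum_{i\in\cI_a}\sigma_i^2\ge1/4\qquad(a=1,2,3).
\end{equation}

Let $\gamma\Omega=\min_iR_i$ be the blanket of \cite{BBGN}, where $\Omega$ is a probability measure and $0<\gamma\le1$. The densities $q_i=dR_i/d\Omega$ are at most $\Lambda:=\gamma mb^2$, and $\Lambda\ge1$.

Draw $Y_0\sim\Omega$. Independently for each $j\ge1$, draw $\eta_j\sim\mathrm{Bernoulli}(\gamma)$. Then draw $Y_j$ from $\Omega$ if $\eta_j=1$, and from $(R_j-\gamma\Omega)/(1-\gamma)$ otherwise. Thus $Y_j\sim R_j$. Put $\mathcal S_a=\{0\}\cup\{j\in\cI_{a+1}:\eta_j=1\}$. For $i\in\cI_a$ set
\[
 X_i=h(Y_i)-R_ih,\qquad D_i=\frac1{|\mathcal S_a|}\sum_{j\in\mathcal S_a}\{q_i(Y_j)-1\}.
\]
Finally, let
\[
 r_a=\sum_{i\in\cI_a}X_iD_i,\qquad r=r_1+r_2+r_3-h(Y_0),\qquad \xi=\xi(Y)=h(Y_0)+\sum_iX_i .
\]

\begin{lemma}[Exchange identity]\label{lem:exchange}
For every bounded symmetric $F$,
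\[
 \int F\,d\nu=\E[F(Y)(\xi+r)].
\]
\end{lemma}

\begin{proof}
In the $i$th summand of $\nu$, coordinates $0$ and $i$ both have base law $R_i$. Exchanging them shows that this summand contributes $\E[F(Y)X_i\,q_i(Y_0)]$.

Let $i\in\cI_a$ and condition on $\eta$. For $j\in\mathcal S_a$, exchanging $Y_0$ and $Y_j$ preserves the law of $Y$ and changes neither $F(Y)$ nor $X_i$. So $q_i(Y_0)$ may be replaced by the average of $q_i(Y_j)$ over $j\in\mathcal S_a$, which is $1+D_i$. Summing over $i$ proves the identity.
\end{proof}

The three groups have different roles in $r_a$. The first supplies independent centered factors, the second supplies their coefficients, and the third does not appear. We use the third group to localize $\xi$.

\section{Linearization and localized residual bounds}\label{sec:residual}

We use Rosenthal's inequality in the following form \cite[Theorem~4.1]{Pin}. For independent centered real variables $Z_i$ and $p\ge2$,
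\begin{equation}\label{eq:ros}
 \Bigl\|\sum_iZ_i\Bigr\|_p\le C\sqrt p\,\Bigl(\sum_i\E Z_i^2\Bigr)^{1/2}+Cp\,\bigl\|\max_i|Z_i|\bigr\|_p .
\end{equation}

\begin{proposition}[Localized moments]\label{prop:residual}
For $2\le p\le b^{-2}$ and every interval $U$ of length $b$,
\[
 \|r\|_p\le Cpb,\qquad \Pp(\xi\in U)\le Cb,\qquad \E[|r|^p;\,\xi\in U]\le Cb\,(Cpb)^p .
\]
\end{proposition}

\begin{proof}
Let $i\in\cI_a$. Given $\eta$, the variable $D_i$ is an average of $N=|\mathcal S_a|$ independent centered terms. Each term has absolute value and variance at most $\Lambda$. If $N\ge\gamma m/8$, then $\Lambda/N\le8b^2$, and \eqref{eq:ros} bounds the conditional $L^p$ norm by $C(\sqrt p\,b+pb^2)$.

By \eqref{eq:groups} and Chernoff's bound, $\Pp(N<\gamma m/8)\le e^{-\gamma m/32}$. This event contributes at most
\[
 \Lambda e^{-\gamma m/(32p)}\le\frac{32p\Lambda}{\gamma m}=32pb^2
\]
to the $L^p$ norm. Since $pb^2\le1$, we conclude that $\|D_i\|_p\le C\sqrt p\,b$.

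Next condition on all variables with indices outside $\cI_a$, and apply \eqref{eq:ros} to $r_a$. Bound the $p$th power of the maximum by the sum of $p$th powers, and use $\E|X_i|^p\le b^{p-2}\sigma_i^2$. Minkowski's inequality and $\sum_i\sigma_i^2=1$ then give
\[
 \|r_a\|_p\le C\bigl(\sqrt p+p\,b^{1-2/p}\bigr)\max_i\|D_i\|_p\le Cpb .
\]
The last step uses $b^{1-2/p}\le p^{-1/2+1/p}\le2p^{-1/2}$. Since $|h|\le b$, the first claim follows.

By \eqref{eq:groups} and the Berry--Esseen theorem, $\sum_{i\in\cI_{a+2}}X_i$ falls in any interval of length $b$ with probability at most $Cb$. This sum is independent of $r_a$ and of the other terms of $\xi$ jointly. Hence $\Pp(\xi\in U)\le Cb$ and
\[
 \E[|r_a|^p;\,\xi\in U]\le Cb\,\E|r_a|^p .
\]
Minkowski's inequality on the event $\{\xi\in U\}$ completes the proof.
\end{proof}

The residual has size $b$. However, it changes the optimal decision only when $|\xi|$ is of order $b$, and that event has probability $O(b)$. The next result makes this precise. Define
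\[
 \psi(x)=\min\{1,x_+/b\},\qquad f_\tau(x)=\psi(x)e^{-\tau x}.
\]

\begin{proposition}[A score test is nearly optimal]\label{prop:linear}
If $0\le\tau\le c/b$, then
\[
 0\le V(\tau)-\int f_\tau(\xi)\,d\nu\le Cb^2 .
\]
\end{proposition}

\begin{proof}
The function $\psi(\xi)$ is symmetric and takes values in $[0,1]$, which gives the lower bound. Lemma~\ref{lem:exchange} gives $V(\tau)\le\E[e^{-\tau\xi}(\xi+r)_+]$. Considering the cases $\xi\le0$, $0<\xi<b$ and $\xi\ge b$ shows that
\[
 (\xi+r)_+-\psi(\xi)(\xi+r)\le|r|\mathbf 1\{|r|\ge|\xi|\}+(b+|r|)\mathbf 1\{0<\xi<b\}.
\]
The last term has expectation $O(b^2)$, by Proposition~\ref{prop:residual} and Cauchy--Schwarz. It remains to bound $\E[e^{\tau|\xi|}|r|;\,|r|\ge|\xi|]$.

Let $E_k=\{kb\le|\xi|<(k+1)b\}$. Fix an absolute $C_1\ge1$ such that $\E[|r|^p;E_k]\le Cb(C_1pb)^p$ for $2\le p\le b^{-2}$. Each shell with $k<2eC_1$ contributes $O(b^2)$, as above. For $2eC_1\le k\le b^{-2}$, take $p=k/(eC_1)$. Then
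\[
 \E[|r|;\,|r|\ge kb,\ E_k]\le(kb)^{1-p}\,\E[|r|^p;E_k]\le Cb^2k\,e^{-k/(eC_1)} .
\]
On $E_k$ the weight $e^{\tau|\xi|}$ is at most $e^{c(k+1)}$. For $c\le1/(2eC_1)$, these shells therefore contribute $O(b^2)$ in total. They cover $\{|\xi|\le1/b\}$.

For the remaining event put $w=1/(2b)$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{w|\xi|}\le Ce^{w^2}$. So, if $c\le1/16$,
\[
 \E[e^{2\tau|\xi|};\,|\xi|>1/b]\le Ce^{w^2-(w-2\tau)/b}\le Ce^{-1/(8b^2)} .
\]
By Cauchy--Schwarz and $\|r\|_2\le Cb$, this event also contributes $O(b^2)$.
\end{proof}

\section{Privacy curves with relative error}\label{sec:main}

\subsection{The uniform formula}

\begin{theorem}[Saddlepoint formula for every neighboring pair]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Assume \eqref{eq:ldp}, and let $\eps=t\mu\ge0$ with $(1+t)\beta\le c$. Let $K,\tau,\rho,\theta$ be given by \eqref{eq:params} at the solution in Proposition~\ref{prop:saddle}, and put
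\[
 \widehat\delta(\eps)=\theta e^{-K}\Bigl\{M_1(\tau)-\frac\rho6\,\tau M_3(\tau)\Bigr\}.
\]
Then
\[
 \left|\frac{\delta_{Q\|P}(\eps)}{\widehat\delta(\eps)}-1\right|\le C(1+t^2)\beta^2 .
\]
The same statement holds for $\delta_{P\|Q}$, with $A$ and $B$ interchanged in \eqref{eq:saddle} and \eqref{eq:params}.
\end{theorem}

\begin{proof}
By continuity we may assume $t>0$. Apply Lemma~\ref{lem:tilt}, Proposition~\ref{prop:linear} and Lemma~\ref{lem:fourier} with $b=2\beta$. They give
\[
 \delta_{Q\|P}(\eps)=\theta e^{-K}\bigl\{M_1(\tau)(1-\rho J(\tau)/6)+O(\beta^2)\bigr\}.
\]
Since $J$ is bounded and $|\rho|\le2\beta$, the factor $1-\rho J(\tau)/6$ is at least $1/2$. By \eqref{eq:M} and $\tau\le2t$, we have $1/M_1(\tau)\le C(1+t^2)$. Dividing proves the bound. Interchanging $A$ and $B$ changes neither $\mu$ nor $\beta$.
\end{proof}

Fix a channel and a sufficiently small $\eps>0$. Then $\theta\asymp n^{-1/2}$ and $\tau\asymp\sqrt n$, so
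\[
 \delta_{Q\|P}(\eps)\asymp n^{-3/2}e^{-K}
\]
uniformly over backgrounds. Dividing the first equation in \eqref{eq:saddle} by $m$ shows that the rate $K/m$ depends on the background only through its empirical distribution.

\subsection{Explicit second-order curves}

The next statements need no saddlepoint. Write $\delta_+=\delta_{Q\|P}$ and $\delta_-=\delta_{P\|Q}$.

\begin{corollary}[Cram\'er-type expansion]\label{cor:cramer}
If $t\ge0$ and $(1+t)\beta\le c$, then
\[
 \log\frac{\delta_\pm(t\mu)}{\mu\Psi(t)}=\frac{t\mu}{2}\pm\omega\,\frac{t\varphi(t)}{\Psi(t)}+O\bigl((1+t^4)\beta^2\bigr).
\]
\end{corollary}

\begin{proof}
Let $\mathcal E(t)=\log\{\widehat\delta(t\mu)/(\mu\Psi(t))\}$. Then
\begin{equation}\label{eq:E}
 \mathcal E(t)=\log\frac\theta\mu-\Bigl(K-\frac{t^2}2\Bigr)+\log\frac{M_1(\tau)}{M_1(t)}+\log\Bigl(1-\frac{\rho J(\tau)}6\Bigr).
\end{equation}
Insert \eqref{eq:expand}, and use the bounded derivatives of $\log M_1$ and $J$. Up to $O((1+t^4)\beta^2)$, the four terms are
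\[
 \Bigl(\frac\mu2-\alpha+\frac{\rho_0}2\Bigr)t,\qquad \omega t^3,\qquad
 -\alpha t^2\frac{M_2(t)}{M_1(t)},\qquad -\frac{\rho_0}6J(t).
\]
By \eqref{eq:M}, their sum is $t\mu/2+\omega tS(t)$. Theorem~\ref{thm:main} now gives the claim for $\delta_+$. Interchanging $A$ and $B$ changes the sign of $h_0$, and hence of $\omega$.
\end{proof}

When $|\omega|\asymp\beta\asymp n^{-1/2}$, the Gaussian curve $\mu\Psi(t)$ is therefore accurate in ratio for $t=o(n^{1/6})$. It ceases to be so at $t\asymp n^{1/6}$.

The curve of Gaussian differential privacy \cite{DRS} is
$\delta_{\rm GDP}(t\mu;\mu)=\Phi(-t+\mu/2)-e^{t\mu}\Phi(-t-\mu/2)$.

\begin{corollary}[Edgeworth correction]\label{cor:edge}
If $(1+T)\beta\le c$, then, uniformly for $0\le t\le T$,
\[
 \delta_\pm(t\mu)=\delta_{\rm GDP}(t\mu;\mu)\pm\mu\omega\,t\varphi(t)+O_T(\mu\beta^2).
\]
For the two-sided curve $\max(\delta_+,\delta_-)$, replace $\pm\omega$ by $|\omega|$.
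\end{corollary}

\begin{proof}
The function $e^{-t\mu/2}\delta_{\rm GDP}(t\mu;\mu)$ is odd in $\mu$ and has derivative $\Psi(t)$ at $\mu=0$. So it equals $\mu\Psi(t)+O_T(\mu^3)$. Exponentiate Corollary~\ref{cor:cramer} and use $\mu\le2\beta$.
\end{proof}

In the setting of \eqref{eq:old}, the remainder is $O(n^{-3/2})$ uniformly over $0\le k\le n-1$. There $I$ and $\sqrt m\,\omega$ are smooth functions of $k/m\in[0,1]$. So $m$ may be replaced by $n$, and $\mu$ by $\mu_n$, without changing this order.

\begin{remark}[Gaussian noise]\label{rem:gauss}
Let the reports be $N(x,\sigma^2)$ with $x\in[0,1]$, and fix $\sigma$ and the two inputs of the changing user. Condition each report on $|y|\le D\sqrt{\log n}$. This gives $\kappa=n^{o(1)}$, and so $\beta=n^{-1/2+o(1)}$ by Lemma~\ref{lem:size}. For large $D$, it changes the curve at bounded $\eps$ by less than any prescribed power of $1/n$.

If $\eps=O(\sqrt{\log n/n})$, then Lemma~\ref{lem:size} gives $t=O(\sqrt{\log n})$. Hence $\widehat\delta\ge n^{-O(1)}$, with an exponent independent of $D$. So $\widehat\delta$, computed from the conditioned laws, approximates the true curve with relative error $n^{-1+o(1)}$ for every background.
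\end{remark}

\subsection{Numerical illustration}

Section~8.3 of \cite{S1} considers $A=(.70,.20,.10)$ and $B=(.15,.55,.30)$, with $n=800$ and $k/n=0.3$. Here $I=1.635$ and $\sqrt n\,\omega=-0.307$. The table shows $10^3\delta_+(t\mu_n)$. The exact and GDP columns are quoted from \cite{S1}.

\begin{center}
\begin{tabular}{cccc}
\toprule
$t$ & exact & GDP & Corollary~\ref{cor:edge}\\
\midrule
0.5 & 8.96 & 9.04 & 8.956\\
1.0 & 3.73 & 3.85 & 3.733\\
1.5 & 1.27 & 1.37 & 1.275\\
2.0 & 0.347 & 0.402 & 0.348\\
\bottomrule
\end{tabular}
\end{center}

\section{Jensen--Shannon asymptotics}\label{sec:jsd}

\begin{corollary}[Arbitrary backgrounds and alphabets]\label{cor:jsd}
If $\beta\le c$, then
\[
 \JSD(P\|Q)=\frac{I}{8m}\bigl(1+O(\beta^2)\bigr)+O\bigl(\mu e^{-c/\beta^2}\bigr).
\]
In particular, the expansion $\JSD(T_{n,k}\|T_{n,k+1})=I_{k/n}/(8n)+O(n^{-2})$ of \cite[Theorem~6.4]{S1} holds uniformly over all $0\le k\le n-1$.
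\end{corollary}

\begin{proof}
The JSD is the $f$-divergence with $f(1)=f'(1)=0$ and $f''(x)=1/(2x(1+x))$. Taylor's formula with integral remainder gives
\[
 \JSD(P\|Q)=\int_0^\infty\frac{\delta_+(\eps)+\delta_-(\eps)}{2(1+e^\eps)}\,d\eps .
\]
Put $\eps=t\mu$. For $t\le\beta^{-1/3}$, the terms linear in $\omega$ cancel in Corollary~\ref{cor:cramer}, and the integrand is
\[
 \frac{\mu\Psi(t)}{2\cosh(t\mu/2)}\bigl\{1+O((1+t^6)\beta^2)\bigr\}.
\]
Since $\int_0^\infty\Psi=1/4$, this range contributes $\frac18\mu^2(1+O(\beta^2))$.

For $\beta^{-1/3}\le t\le c'/\beta$, with $c'$ a small absolute constant, the same corollary gives $\delta_\pm\le C\mu e^{-t^2/4}$. This range contributes $O(\mu^2\beta^2)$. Beyond it, monotonicity gives $\delta_\pm\le C\mu e^{-c'^2/(4\beta^2)}$, and the weight is integrable.
\end{proof}

\section{Randomized-response boundary and sharpness}\label{sec:rr}

Consider binary randomized response with $\kappa=e^{\eps_0}>1$, so that $A(1)=B(0)=1/(1+\kappa)$. Suppose the background contains $k$ ones. Every report has variance $\kappa/(1+\kappa)^2$, and direct calculation gives
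\[
 \beta=\frac{\kappa+1}{\sqrt{m\kappa}},\qquad \mu=\frac{\kappa-1}{\sqrt{m\kappa}},\qquad
 \omega=\Bigl(\frac{2k}m-1\Bigr)\frac\mu3 .
\]
Thus $\beta^2\asymp\kappa/n$, and Theorem~\ref{thm:main} applies to every composition as soon as $\kappa\le cn$. For $\kappa\asymp n$ the limits are no longer Gaussian \cite{S3}.

\begin{proposition}[The error order is attained]\label{prop:sharp}
There is an absolute $c>0$ such that, for binary randomized response with $k=0$, every $\kappa>1$ and every $t\ge0$ with $(1+t)\beta\le c$,
\[
 \max_{t\le t'\le t+2\beta}\left|\frac{\delta_{Q\|P}(t'\mu)}{\widehat\delta(t'\mu)}-1\right|\ge c(1+t^2)\beta^2 .
\]
\end{proposition}

\begin{proof}
The likelihood ratio is $L=\kappa^{-1}+(\kappa-\kappa^{-1})N/n$, where $N$ counts the reported ones \cite[Lemma~4.1]{S1}. Its values are spaced by $\mu\beta m/n$. Use the variable $u=(e^\eps-1)/\mu$. Then $\delta_{Q\|P}=\E_P(L-e^\eps)_+$ is affine in $u$ on consecutive cells of length $\beta m/n\in[\beta/2,\beta]$. Since $du/dt\ge1$, the image of $[t,t+2\beta]$ contains a whole cell.

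The approximation, in contrast, is strictly convex. Proposition~\ref{prop:saddle} and Cauchy's estimates allow \eqref{eq:expand} to be differentiated twice in $t$. Then \eqref{eq:E} gives
\[
 |\mathcal E'|+|\mathcal E''|\le C\beta(1+t^2).
\]
We have $\widehat\delta=\mu\Psi e^{\mathcal E}$, $\Psi''/\Psi=S\ge1+t^2$ and $|\Psi'/\Psi|\le C(1+t)$. For small $(1+t)\beta$ it follows that
\[
 \frac{d^2\widehat\delta}{du^2}
 =e^{-2t\mu}\Bigl(\frac{d^2\widehat\delta}{dt^2}-\mu\frac{d\widehat\delta}{dt}\Bigr)
 =e^{-2t\mu}\,\widehat\delta\,\bigl\{S(t)+O(\beta(1+t)^3)\bigr\}\ge\tfrac12(1+t^2)\,\widehat\delta .
\]
Also $|d\log\widehat\delta/dt|\le C(1+t)$, so $\widehat\delta$ varies by a bounded factor on the cell.

Take the second difference at the endpoints and midpoint of the cell. It is zero for $\delta_{Q\|P}$, and at least $c(1+t^2)\beta^2\widehat\delta$ for $\widehat\delta$. The claimed error therefore occurs at one of these three points.
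\end{proof}

\section{Discussion}

The Fisher constant of \cite{S1} is the leading Taylor coefficient of the entropy cost $K$, and $\omega$ gives the next one. After the common tilt \eqref{eq:saddle}, a test based on a single sum is optimal up to the order at which lattice effects appear. The alphabet, the composition and the local privacy level affect the error bound only through $\beta$.

Three questions remain open. The first is to describe the curve for $t>c/\beta$, where we have not proved existence or uniqueness of the tilt. The second is to find the exact prefactor at fixed $\eps$, which by Proposition~\ref{prop:sharp} must account for lattice effects. The third is to obtain numerical constants small enough for certification.

\appendix
\section{Fourier evaluation of the score test}\label{app}

\begin{lemma}\label{lem:fourier}
For every array at scale $b$ and every $\tau>0$,
\[
 \int f_\tau(\xi)\,d\nu=M_1(\tau)-\frac\rho6\,\tau M_3(\tau)+O(b^2).
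\]
\end{lemma}

\begin{proof}
Put $R_0=\sum_{i\ge1}\sigma_i^2R_i$, so that $R_0h=0$. Let $\Gamma$ be the law of $\xi$ under $R_0\otimes\dots\otimes R_m$, and let $\nu_\xi$ be the image of $\nu$ under $\xi$. Define
\[
 \Delta(dx)=\nu_\xi(dx)-x\,\Gamma(dx),\qquad
 \varphi_\rho(x)=\varphi(x)\{1+\rho(x^3-3x)/6\}.
\]
We will show that
\begin{equation}\label{eq:goal}
 \int f_\tau\,d\Delta=O(b^2),\qquad
 \int xf_\tau(x)\{\Gamma(dx)-\varphi_\rho(x)\,dx\}=O(b^2).
\end{equation}
This suffices. Indeed, replacing $\psi$ by $\mathbf 1\{x>0\}$ in $\int xf_\tau\varphi_\rho$ costs $O(b^2)$. The resulting integral is $M_1+\rho(M_4-3M_2)/6$, which equals $M_1-\rho\tau M_3/6$.

\emph{Transforms.} For measures, a hat denotes integration against $e^{\ii zx}$. For $0\le j\le m$, let $X_j$ have the law of $h-R_jh$ under $R_j$, and put
\[
 \chi_j=R_je^{\ii zh},\qquad \phi_j=\E e^{\ii zX_j},\qquad a_j=\E X_je^{\ii zX_j}.
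\]
Let $\phi=\prod_{j\ge1}\phi_j$, and let $\phi^{(j)}$ be this product with the $j$th factor omitted. Sums over $j$ below run from $1$ to $m$. We have $\widehat\Gamma=\chi_0\phi$ and $\widehat\nu_\xi=\sum_ja_j\chi_j\phi^{(j)}$. Therefore
\begin{equation}\label{eq:Delta}
 \widehat\Delta=\sum_ja_j(\chi_j-\chi_0)\phi^{(j)}-a_0\phi .
\end{equation}

With $w=\tau+\ii z$,
\[
 \int e^{-\ii zx}f_\tau(x)\,dx=\frac{1-e^{-bw}}{bw^2},\qquad
 \int e^{-\ii zx}xf_\tau(x)\,dx=\frac{2(1-e^{-bw})}{bw^3}-\frac{e^{-bw}}{w^2}.
\]
The first is at most $\min\{1/|z|,\,2/(bz^2)\}$ in modulus, and the second is at most $3/z^2$. Both are integrable because $\tau>0$. By Fourier inversion, \eqref{eq:goal} follows once we prove
\begin{equation}\label{eq:goal2}
 \int\min\Bigl\{\frac1{|z|},\frac2{bz^2}\Bigr\}|\widehat\Delta|\,dz\le Cb^2,\qquad
 \int\frac{|\widehat\Gamma-\widehat\varphi_\rho|}{z^2}\,dz\le Cb^2 .
\end{equation}
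Let $H(z)=\sum_j(1-|\phi_j|^2)=\sum_j\E\{1-\cos z(X_j-X_j')\}$, where $X_j'$ is an independent copy of $X_j$. Then $|\phi|\le e^{-H/2}$ and $|\phi^{(j)}|\le e^{(1-H)/2}$.

\emph{Low frequencies.} Let $|z|\le1/b$. Since $|X_j-X_j'|\le b$ and $1-\cos x\ge x^2/3$ for $|x|\le1$, we have $H\ge2z^2/3$. Also $|\phi_j-1|\le z^2\sigma_j^2/2\le1/2$. Taylor expansion gives
\[
 \sum_j\log\phi_j=-\frac{z^2}2+\frac{\rho(\ii z)^3}6+O(b^2z^4),\qquad \chi_0=1+O(b^2z^2).
\]
We have $\widehat\varphi_\rho=e^{-z^2/2}\{1+\rho(\ii z)^3/6\}$ and $|\rho|\le b$. Using $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$, we obtain
\[
 |\widehat\Gamma-\widehat\varphi_\rho|\le Cb^2z^2(1+z^4)e^{-z^2/3}.
\]
Next,
\[
 a_j/\phi_j=\ii z\sigma_j^2+O(bz^2\sigma_j^2),\qquad |\chi_j-\chi_0|\le2b|z|,\qquad |a_0|\le b^2|z| .
\]
By the choice of $R_0$, $\sum_j\sigma_j^2(\chi_j-\chi_0)=0$. So the leading terms in \eqref{eq:Delta} cancel, and
\[
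 |\widehat\Delta|\le Cb^2(|z|+|z|^3)e^{-z^2/3}.
\]
The range $|z|\le1/b$ thus contributes $O(b^2)$ to both integrals in \eqref{eq:goal2}.

\emph{High frequencies.} For all $z$, Cauchy--Schwarz gives $|a_j|\le\sigma_j(1-|\phi_j|^2)^{1/2}$, so $\sum_j|a_j|\le\sqrt H$. Apply Lemma~\ref{lem:inverse}(a) to the laws $R_j$, with ratio bound $mb^2$, and to the function $e^{\ii zh}$, whose squared norm is $H$. This gives $|\chi_j-\chi_0|\le2b\sqrt H$. Since $|a_0|\le b$, we get
\[
 |\widehat\Delta|\le Cb\,e^{-H/4},\qquad |\widehat\Gamma|\le e^{-H/4}.
\]

The function $e^{-H/4}$ may return to $1$ at lattice frequencies. We control it on average, by the classical concentration-function argument. It is the characteristic function of a symmetric compound Poisson law, and $(1-b|z|)_+$ has a nonnegative Fourier transform. Hence, for every $z_0$,
\[
 \int e^{-H(z)/4}(1-b|z-z_0|)_+\,dz\le\int e^{-H(z)/4}(1-b|z|)_+\,dz\le\int e^{-z^2/6}\,dz .
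\]
So $e^{-H/4}$ has integral at most $C$ over any interval of length $1/b$.

For $k\ge1$, the range $k/b\le|z|\le(k+1)/b$ therefore contributes at most $C(b/k^2)\,b$ to the first integral in \eqref{eq:goal2}. It contributes at most $Cb^2/k^2$ to $\int|\widehat\Gamma|z^{-2}\,dz$. These bounds sum to $O(b^2)$. The Gaussian tail of $\widehat\varphi_\rho$ also contributes $O(b^2)$. This proves \eqref{eq:goal2}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alg} W.~Alghamdi, S.~Asoodeh, F.~P. Calmon, J.~F. Gomez, O.~Kosut, L.~Sankar, and F.~Wei. The saddle-point accountant for differential privacy. arXiv:2208.09595.
\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{Dan} H.~E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25 (1954), 631--650.
\bibitem{DRS} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84 (2022), 3--37.
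\bibitem{EKJ} N.~El Karoui and Y.~Jiao. Stein's method and zero bias transformation for CDO tranche pricing. \emph{Finance Stoch.} 13 (2009), 151--180.
\bibitem{FMT} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.
\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{LH} Y.~Liang and Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{S1} A.~Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, revision of July 2026.
\bibitem{S2} A.~Shvets. Growing alphabets in canonical shuffle experiments: likelihood-ratio laws, estimation bounds, and low-budget equivariant design. arXiv:2603.18080.
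\bibitem{S3} A.~Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073.
\bibitem{SCW} P.~Su, H.~Cheng, and P.~Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. Preprint, 2025.
\bibitem{TL} S.~Takagi and S.~P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
\bibitem{Zheng} Q.~Zheng, J.~Dong, Q.~Long, and W.~J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. arXiv:2003.04493.
\end{thebibliography}

\end{document}
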